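\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\operatorname{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Leak}{\operatorname{Leak}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BN}{\mathcal{B}}
\newcommand{\LN}{\mathcal{L}_N(k,B)}
\newcommand{\SN}{\mathcal{S}_N(d)}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Node-Average Likelihoods and the Sample Complexity of Learning Binary
Bayesian Networks from Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The node-average likelihood (NAL) scores a Bayesian network from incomplete data
one node at a time, and so ignores what Expectation-Maximisation extracts from
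the rest of each record. We determine whether this limits what can be learned.
We consider binary variables, each missing independently with a fixed known
probability $\beta$, and count the records needed in the worst case to learn an
$N$-node network of unknown structure in total variation.

Take any class of local distributions computed by polynomial-size circuits,
together with tables with at most $\log_2N$ parents. We prove that polynomially
many records suffice for some method if and only if they suffice for a
decomposable score, not necessarily fast to compute, that reads only the columns
of each family. We then solve the logistic case. Mixtures of logistic regressions
with a large enough constant number of switching parents, and coefficient norm at
most $B\in[1,N^c]$ for a small $c$, need $\exp(\Theta(B^2\log^2N))$ records. Given
the node ordering, $N^{O(1)}\exp(O((B\log N)^{2/3}))$ suffice. Plain logistic
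networks with parameters bounded by $N$ and in-degree $d$, where
$\log N\ll d\le N^{o(1)}$, need $(1-\beta)^{-(1+o(1))d}$ records, which a smoothed
NAL attains. The lower bounds are unconditional, and use networks in which some
nodes are nearly deterministic.
\end{abstract}
\end{frontmatter}

\section{Background and Notation}

A Bayesian network (BN) on $X_1,\dots,X_N$ consists of a directed acyclic graph
(DAG) and a \emph{local distribution} $f_i$ for each node given its parents. It
defines the law
\[
  P(X_1,\dots,X_N)=\prod_{i=1}^N f_i(X_i\mid \mathit{Pa}(X_i)).
\]
A node and its parents form a \emph{family}. When discussing one family we write
$y$ for the node, $x$ for the parents, and $\mu\otimes f$ for the law
$\mu(x)f(y\mid x)$. All variables take values in $\{0,1\}$.

We use the simplest mechanism under which data are missing completely at random
(MCAR). Each entry of each record is deleted independently with a known
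probability $\beta\in(0,1)$, and $p=1-\beta$. Constants may depend on $\beta$. We
write $P^\beta$ for the law of one incomplete record. If $P_O$ is the marginal of
$P$ on a set $O$ of variables, the total variation distance satisfies
\begin{equation}
  \TV(P^\beta,Q^\beta)=\sum\nolimits_O p^{|O|}\beta^{N-|O|}\TV(P_O,Q_O).
  \label{eq:masks}
\end{equation}
For a class $\BN$ of networks, $n(\BN,\varepsilon)$ is the least number of
incomplete records from which some estimator returns $\widehat P$ with
$\TV(P,\widehat P)\le\varepsilon$, with probability at least $2/3$, for every
$P\in\BN$. We put $n(\BN)=n(\BN,1/4)$. Running time is unrestricted.

The standard method for this task is Structural Expectation-Maximisation (EM)
\cite{friedman}, which infers each missing value from the whole record. Balov
\cite{balov} proposed instead the node-average likelihood (NAL), which averages
$\log f_i$ over the \emph{locally-complete} records, those in which the family of
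$X_i$ is fully observed. Bodewes and Scutari \cite{nal} extended his consistency
results from discrete to conditional Gaussian BNs and found NAL competitive with
EM in simulations. They left mixtures of generalised linear models for future
work.

These results concern a fixed network, and leave two questions open. Are there
classes of BNs that can be learned efficiently from whole records but not from
node averages? And what happens with generalised linear models? Such models allow
many parents, but a family with $d$ parents is complete in only a fraction
$p^{d+1}$ of the records.

We answer the first question for binary networks that may contain small tables,
and the second for the logistic link. Section \ref{sec:earlier} reviews earlier
work. Section \ref{sec:general} shows that the sample complexity of a class is
governed, up to polynomials, by that of bounding a single node-average
log-likelihood. Section \ref{sec:logistic} gives matching upper and lower
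exponents for logistic networks, and shows that an unknown node ordering has a
superpolynomial cost. Auxiliary results are proved in \ref{sec:proofs}.

\section{Learning from Complete and Incomplete Data}
\label{sec:earlier}

We use two standard facts \cite{devroye}: Le Cam's two-point bound and the
guarantee of Yatracos' minimum distance estimator.
\begin{enumerate}
\item[(F1)] A test between two laws at distance $\delta$ that is correct with
  probability $2/3$ under each needs at least $1/(3\delta)$ samples. So if
  $P,Q\in\BN$ and $\TV(P,Q)>1/2$, then $n(\BN)\ge1/(3\TV(P^\beta,Q^\beta))$.
\item[(F2)] If one of $M$ candidate laws is within $\delta$ of the sampled law,
  then $O(\delta^{-2}\log(M/\pi))$ samples suffice to select a candidate within
  $4\delta$ of it with probability $1-\pi$.
\end{enumerate}
By (F2), every class in this paper can be learned from polynomially many complete
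records, whether or not the structure is known; see also \cite{canonne}.

For incomplete data, Van den Broeck et al.\ \cite{vdb} give consistent parameter
estimates that need no inference. Finite-sample guarantees are known for
undirected models of bounded degree \cite{hkm}. Goel, Kane and Klivans \cite{gkk}
obtain them for Ising models of bounded $\ell_1$ width, by estimating the
interaction screening objective \cite{vuffray} without bias. We use their
estimator of an exponential, with imaginary arguments.

Recent papers treat supervised learning with missing covariates
\cite{genans,erasures}. The closest is that of Ray Choudhury et al.\
\cite{choudhury} on logistic regression, which includes lower bounds. A single
regression corresponds to a known node ordering. Our lower bound for mixtures of
logistic regressions has another source, since it exceeds our upper bound for a
known ordering.

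Polyanskiy, Suresh and Wu \cite{psw} characterise the estimation of a linear
functional from erased samples by a two-point modulus, and Definition
\ref{def:pair} is a one-sided modulus of that kind. Such a modulus does not by
itself bound the cost of learning, because a learner need not estimate any
likelihood. The main step of this paper, Proposition \ref{prop:embed}, supplies
that implication. Its tools are reversible computation \cite{bennett} and private
circuits \cite{isw}. From the latter we take the simulation of gadgets from their
boundaries \cite{faust} and recursive expansion \cite{ais}; reversible circuits
also appear in \cite{lacerda}. We prove the version that we need.

\section{Properties of Node-Average Scores}
\label{sec:general}

\subsection{Definitions}

A local distribution has \emph{size at most $s$} if it has at most $s$ parents,
its probabilities are multiples of $2^{-s}$, and a Boolean circuit with at most
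$s$ gates computes them. A law has size at most $s$ if it is the output law of a
circuit with at most $s$ gates and $s$ fair input bits.

Let $\F$ be any set of local distributions. The class $\BN_N(\F)$ contains the BNs
on $N\ge2$ nodes, with any DAG, in which each local distribution is either
\begin{itemize}
\item a member of $\F$ of size at most $N$; or
\item a table with at most $\log_2N$ parents whose entries are multiples of
  $2^{-N}$.
\end{itemize}
These tables, these networks and their marginals all have size $N^{O(1)}$.

A \emph{local score} gives a candidate network the value
$\sum_i\widehat\ell_i(f_i)$, where $\widehat\ell_i(f_i)$ is computed from the
columns of the candidate family of $X_i$ only. Maximising over $f_i$ for each
parent set yields a decomposable score on DAGs. NAL is an example.

Such a score can be misled by data that look as if they followed $f$, although
$f$ has a lower log-likelihood on them than it appears to have.

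\begin{definition}\label{def:pair}
Let $s\ge4$ be a power of two. Laws $J=\mu\otimes f$ and $J'$ on a family form a
\emph{deceptive pair of scale $s$} for $f$ if $f$, $\mu$ and $J'$ have size at
most $s$ and
\begin{equation}
  \E_{J'}\log\big(f(y\mid x)+1/s\big)\le\E_J\log f(y\mid x)-3/s.
  \label{eq:gap}
\end{equation}
Let $m_\F(s)$ be the largest value of $1/\TV(J^\beta,J'^\beta)$ over these pairs
with $f\in\F$, or $1$ if there are none.
\end{definition}

The range of $\log(f+1/s)$ has length at most $\log(1+s)$, so \eqref{eq:gap}
forces $\TV(J,J')\ge s^{-2}$. By \eqref{eq:masks}, every deceptive pair with $d$
parents therefore satisfies
\begin{equation}
  \TV(J^\beta,J'^\beta)\ge p^{d+1}s^{-2}. \label{eq:trivial}
\end{equation}

\subsection{Learnability}

Lemma \ref{lem:score} says that a score needs only to be a lower confidence bound
that is tight at the true network.

\begin{lemma}\label{lem:score}
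Let $\eta>0$. Suppose that $\widehat\ell_i(f)\le\E_P\log(f+\eta)$ for all nodes
and candidates, and that some candidate network has score at least
$\E_P\log P-4N\eta$. Then any candidate $\widehat P$ of maximal score satisfies
$\TV(P,\widehat P)\le3\sqrt{N\eta}$.
\end{lemma}

Proposition \ref{prop:embed} provides the converse. It turns one deceptive pair,
in which $J'$ need not belong to any model, into two BNs that are almost
mutually singular but hard to tell apart from incomplete records. A
\emph{threshold node} equals $0$, a fair bit or $1$ according as an affine
function of its parents is negative, zero or positive.

\begin{proposition}\label{prop:embed}
There is an absolute constant $C_0$ with the following property. Let $(J,J')$ be a
deceptive pair of scale $s$ for $f$, let $L\ge1$ be an integer, let
$0<\gamma\le1/1056$, and put $\beta'=\beta(1-16\gamma)$. There are BNs $P$ and $Q$
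on the same set of at most $t(sL)^{C_0}$ nodes such that
\begin{align*}
  \TV(P,Q)&\ge1-2e^{-L},\\
  \TV(P^\beta,Q^\beta)&\le(sL)^{C_0}\TV(J^{\beta'},J'^{\beta'})+3e^{-L}.
\end{align*}
The nodes that do not have local distribution $f$ can be taken to be either
\begin{enumerate}
\item[(a)] tables with at most $4t$ parents and entries in $\{0,\frac12,1\}$,
  where $t=\lceil\log(6/\gamma)/\log(1/p)\rceil$; or
\item[(b)] threshold nodes with $O(t)$ parents and integer coefficients of size
  $O(t)$, where $t=\lceil196/(\beta\gamma^2)\rceil$.
\end{enumerate}
\end{proposition}

The two networks run one reversible circuit in opposite directions. In $P$,
families are drawn using $f$ and then compressed. In $Q$, fair bits are
decompressed into families. The gap \eqref{eq:gap} lets one code serve both
purposes, and secret sharing lets the missing entries conceal the computation.

\begin{theorem}\label{thm:main}
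There is a constant $C=C(\beta)$ such that the following hold for every $\F$,
every power of two $s\ge4$ and every $\varepsilon\le1/4$.
\begin{enumerate}
\item[(i)] If $s\ge(N/\varepsilon)^C$, then
  $n(\BN_N(\F),\varepsilon)\le s^Cm_\F(s)^2$, and this is achieved by maximising a
  local score.
\item[(ii)] If $N\ge s^C$, then $n(\BN_N(\F))\ge s^{-C}m_\F(s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} For large $C$, all local distributions and marginals of the true
network $P$ have size at most $s$. Put $\eta=1/s$ and
\[
  \delta=\min\{1/m_\F(s),\ p^{1+\log_2N}s^{-2}\}.
\]
There are $2^{O(s\log s)}$ laws of size at most $s$ on each set $O$ of variables.
Apply (F2) to the columns in $O$, with $\pi=2^{-N}/3$. With $s^{O(1)}\delta^{-2}$
records and probability $2/3$, this gives laws $\widehat J_O$ of size at most $s$
with $\TV(\widehat J_O^\beta,P_O^\beta)<\delta/2$ for all $O$. For a candidate $f$
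with family $O$, define
\[
  \widehat\ell_i(f)=\min\big\{\E_{J'}\log(f+\eta):\ J'\text{ of size at most }s,\
  \TV(J'^\beta,\widehat J_O^\beta)<\delta/2\big\}.
\]
The law $P_O$ is feasible, so $\widehat\ell_i(f)\le\E_P\log(f+\eta)$.

Now let $f$ be the true local distribution, so that $P_O=\mu\otimes f$. Every
feasible $J'$ has $\TV(P_O^\beta,J'^\beta)<\delta$. Hence $(P_O,J')$ is not
deceptive, by the definition of $m_\F$ if $f\in\F$ and by \eqref{eq:trivial} if
$f$ is a table. Thus $\widehat\ell_i(f)\ge\E_P\log f-3\eta$, and Lemma
\ref{lem:score} gives error at most $3\sqrt{N/s}\le\varepsilon$.

\emph{Part (ii).} If there is no deceptive pair the claim is trivial. Otherwise
apply Proposition \ref{prop:embed}(a) to a pair attaining $m_\F(s)$, with
$\gamma=1/(1056s)$ and $L=\lceil\log m_\F(s)\rceil+2$. Then $t=O(\log s)$, and
$L=O(s)$ by \eqref{eq:trivial}. After adding isolated fair bits,
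$P,Q\in\BN_N(\F)$ when $C$ is large.

The family has at most $s+1$ variables, and $1-\beta'\le p+1/s$. So passing from
$\beta$ to $\beta'$ multiplies each weight in \eqref{eq:masks} by at most
$(1+1/(ps))^{s+1}\le e^{2/p}$. Therefore
$\TV(P^\beta,Q^\beta)\le s^{O(1)}/m_\F(s)$, while $\TV(P,Q)>1/2$. Now apply (F1).
\end{proof}

Combining the two parts shows that using whole records does not enlarge the
collection of learnable classes.

\begin{corollary}
For every $\F$, the following are equivalent:
\begin{enumerate}
\item[(i)] some method learns $\BN_N(\F)$ to error $1/4$ from $N^{O(1)}$
  incomplete records;
\item[(ii)] $m_\F(s)=s^{O(1)}$;
\item[(iii)] maximising a local score learns $\BN_N(\F)$ to any error
  $\varepsilon$ from $(N/\varepsilon)^{O(1)}$ incomplete records.
\end{enumerate}
\end{corollary}

\section{Logistic Local Distributions}
\label{sec:logistic}

\subsection{Models}

Let $\sigma(t)=1/(1+e^{-t})$. We consider two classes of BNs with arbitrary DAGs.
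\begin{itemize}
\item In $\LN$, each node has at most $k$ \emph{switching} parents and any number
  of other parents $x$. In configuration $j$ of the switching parents it equals
  $1$ with probability $\sigma(b_j+w_j\cdot x)$, where $b_j\in[-\infty,\infty]$
  and $\|w_j\|_2\le B$. This is the binary analogue of the mixtures suggested in
  \cite{nal}. It includes all tables with $k$ parents.
\item In $\SN$, each node is a single logistic regression on at most $d$ parents,
  with intercept and coefficients in $[-N,N]$.
\end{itemize}
In this section $k$ is fixed, $N$ is large and $1\le B\le N^{1/4}$.

Clip the intercepts to $[-N,N]$ and round all parameters towards zero to multiples
of $2^{-N}$. In either class this changes each conditional probability by at most
$e^{-N/2}$. We call the results \emph{grid networks}. There are $\exp(N^{O(1)})$
of them.

\subsection{Sample Complexity}

Lemma \ref{lem:pair} shows that the logistic log-likelihood is not determined by
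marginals that omit even a small fraction of the parents. This is a form of
bounded indistinguishability \cite{bivw}, with the extra requirement that one law
follow the model exactly. We write $|x|=\sum_jx_j$.

\begin{lemma}\label{lem:pair}
For each $\alpha\in(0,1/4)$ there is $c_0\in(0,1]$ such that the following holds
for large $d$ and $0<w\le c_0/\log d$. There are $f(1\mid x)=\sigma(b'+w|x|)$ on
$d$ parents, with $|b'|=O(d+1/w)$, and laws $J=\mu\otimes f$ and $J'\le2J$, both
exchangeable in $x$, such that:
\begin{enumerate}
\item[(i)] $J$ and $J'$ have the same marginal on $y$ together with any set of
  fewer than $(1-2\alpha)d$ parents;
\item[(ii)] $\E_J\log f-\E_{J'}\log f\ge e^{-O(1/w)}$.
\end{enumerate}
\end{lemma}

Inserting this pair into Proposition \ref{prop:embed} gives the hard networks.

\begin{proposition}\label{prop:hard}
For each $\zeta\in(0,1)$ there are constants $k_0,c_1,C_1>0$ such that, for large
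$N$ and $\log N\le d\le N^{c_1}$, some $P,Q\in\SN$ satisfy
\[
  \TV(P,Q)>1/2,\qquad\TV(P^\beta,Q^\beta)\le2Np^{(1-\zeta)d}.
\]
Each of their nodes has at most $k_0$ parents, or has $d$ parents whose
coefficients all equal $C_1/\log N$.
\end{proposition}

For the upper bounds, Lemma \ref{lem:estimate} replaces NAL by an average in which
the non-switching parents need not all be observed. Lemma \ref{lem:ordered} shows
that networks with a common ordering are much easier to tell apart.

\begin{lemma}\label{lem:estimate}
Let $\eta=1/(144N)$. For each local distribution $f$ of a grid network in $\LN$
there is a function $g_f$ of the observed part of its family such that
$|g_f|\le\exp(O(B^2\log^2N))$ and, for every value of the complete family, the mean
of $g_f$ over the deletions is within $\eta$ of $\log(f+\eta)$.
\end{lemma}

\begin{lemma}\label{lem:ordered}
There is $\delta_0$, with $1/\delta_0\le N^{O(1)}\exp(O((B\log N)^{2/3}))$, such
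that grid networks $P,Q\in\LN$ with a common node ordering and
$\TV(P^\beta,Q^\beta)\le\delta_0$ satisfy $\TV(P,Q)=O(N^{-1/2})$.
\end{lemma}

\begin{theorem}\label{thm:mixture}
There are $k_0,c>0$, depending only on $\beta$, such that for fixed $k\ge k_0$,
large $N$ and $1\le B\le N^c$:
\begin{enumerate}
\item[(i)] $n(\LN)=\exp(\Theta(B^2\log^2N))$, and a local score attains the upper
  bound;
\item[(ii)] if the node ordering is given, $N^{O(1)}\exp(O((B\log N)^{2/3}))$
  records suffice for error $1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Take the grid networks as candidates, and let $\widehat\ell_i(f)$
be the average of $g_f$ over all records, minus $2\eta$. By Hoeffding's inequality
and a union bound, $\exp(O(B^2\log^2N))$ records put all these averages within
$\eta$ of their means with probability $2/3$. Then
\[
  \E_P\log(f+\eta)-4\eta\le\widehat\ell_i(f)\le\E_P\log(f+\eta).
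\]
The grid version $f^\circ$ of a true local distribution $f$ has
$f^\circ+\eta\ge f$. So Lemma \ref{lem:score} applies and gives error at most
$1/4$.

For the lower bound use Proposition \ref{prop:hard} with $\zeta=1/2$ and
$d=\lfloor B^2\log^2N/C_1^2\rfloor$, which is admissible if $c$ is small. The nodes
with $d$ parents have coefficient norm at most $B$. The others are tables with at
most $k_0$ parents. Hence $P,Q\in\LN$, and (F1) gives $n(\LN)\ge p^{-d/2}/(6N)$.

\emph{Part (ii).} Apply (F2), with $\delta=\delta_0/5$, to the incomplete-data laws
of the grid networks with the given ordering. The grid version of the truth is
within $Ne^{-N/2}\le\delta$ of it. The selected network and this grid version
therefore have incomplete-data laws within $\delta_0$, and Lemma \ref{lem:ordered}
completes the proof.
\end{proof}

For $B=1$ the cost is thus polynomial with complete data or with a known ordering,
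and $N^{\Theta(\log N)}$ with neither. The same obstruction applies to recovering
the structure alone. Call an ordering \emph{valid} for $P$ if some representation
of $P$ in $\LN$ is compatible with it.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:mixture}, a procedure that returns a
valid ordering with probability $2/3$ for every $P\in\LN$ needs
$\exp(\Omega(B^2\log^2N))$ records.
\end{corollary}

\begin{proof}
If one ordering were valid for both networks in the proof of part (i), then (F1)
would contradict part (ii). So the procedure yields a test between them, and (F1)
applies.
\end{proof}

Finally, for plain logistic networks the wait for locally-complete records cannot
be avoided.

\begin{theorem}
For each $\zeta\in(0,1)$ there are $c,C>0$ such that, for large $N$ and
$C\log N\le d\le N^c$,
\[
  (1-\beta)^{-(1-\zeta)d}\le n(\SN)\le(1-\beta)^{-(1+\zeta)d}.
\]
The upper bound is attained by maximising NAL over grid networks, with $\log f$
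replaced by $\log(f+\eta)$ and $\eta=1/(144N)$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:hard} with $\zeta/2$, and (F1), give
$n(\SN)\ge p^{-(1-\zeta/2)d}/(6N)$. Conversely, $N^{O(1)}p^{-d-1}$ records give
every candidate family any prescribed polynomial number of locally-complete
records, with high probability. By Hoeffding's inequality all the smoothed node
averages are then within $\eta$ of $\E_P\log(f+\eta)$, with high probability.
Subtracting $\eta$ from each does not change the maximiser, and Lemma
\ref{lem:score} applies as before. For large $C$ the powers of $N$ are absorbed
into the exponents.
\end{proof}

\section{Conclusions}

For binary networks that may contain small tables, with entries missing
independently, a class can be learned from polynomially many records exactly when
its node-average log-likelihoods can be bounded from below, tightly at the truth,
from polynomially many records. In this worst-case sense nothing is lost by scoring
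families separately, as in \cite{balov,nal}. For logistic models we found that:
\begin{itemize}
\item under a bound on the in-degree, a smoothed NAL has the optimal exponent;
\item under a bound on the coefficient norm, an average that also uses locally
  incomplete records has the optimal exponent up to a constant factor;
\item missing values make an unknown ordering superpolynomially more expensive
  than a known one.
\end{itemize}
These are statements about sample size, and we do not claim that the scores can be
maximised in polynomial time. The hard networks contain nearly deterministic
nodes, so the lower bounds do not cover networks whose conditional probabilities
are all bounded away from zero. We have not shown that Theorem
\ref{thm:mixture}(ii) is tight.

\appendix
\section{Proofs of Auxiliary Results}
\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Let $P'$ have the DAG of $\widehat P$ and the local distributions
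$(\widehat f_i+\eta)/(1+2\eta)$. The assumptions give
$\sum_i\E_P\log(\widehat f_i+\eta)\ge\E_P\log P-4N\eta$, so
$\KL(P\|P')\le6N\eta$. Coupling node by node gives $\TV(P',\widehat P)\le N\eta$.
By Pinsker's inequality, $\TV(P,\widehat P)\le\sqrt{3N\eta}+N\eta$. This proves the
claim if $N\eta\le1$, and otherwise it is trivial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
A \emph{reversible circuit} is an acyclic arrangement of NOT, CNOT and Toffoli
gates. These add $1$, one bit, or the product of two bits to a target bit modulo
$2$, and pass their control bits through. Each wire joins two gates, or is an input
or output of the circuit attached to one gate. A \emph{run} assigns bits to all
wires consistently with the gates. Any assignment to the inputs extends to exactly
one run, and so does any assignment to the outputs.

Some wires are designated as \emph{ports}. Our circuits have \emph{zero ports},
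which are inputs or outputs. For each $k\le K$ they also have an input port $y_k$
and a vector $x_k$ of internal ports. No directed path leads from a $y$-port to an
$x$-port. We define two laws on runs.
\begin{itemize}
\item \emph{Forward:} inputs that are not ports are fair bits, zero input ports are
  $0$, and $y_k$ is drawn from $f(\cdot\mid x_k)$.
\item \emph{Backward:} outputs that are not ports are fair bits, and zero output
  ports are $0$.
\end{itemize}
Under either law, the probability of a run depends only on its port values.

\medskip\noindent\emph{Step 1: two laws with different code lengths.}
Put $\eta=1/s$. For a uniform seed $r\in\{0,1\}^s$, let $\xi_0(r)$ have law $\mu$
and $(\xi_1(r),y'(r))$ have law $J'$. For $a,y\in\{0,1\}$ define
\begin{align*}
  \pi_r(a,y)&=\tfrac12f(y\mid\xi_a(r)),\\
  \pi'_r(0,y)&=\tfrac{1-\eta}2f(y\mid\xi_0(r)),\qquad
  \pi'_r(1,y)=\tfrac12f(y\mid\xi_1(r))+\tfrac\eta2\one[y=y'(r)].
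\end{align*}
With $r$ uniform these give laws $\pi$ and $\pi'$ on $(r,a,y)$. The corresponding
laws of $(\xi_a(r),y)$ differ by the signed measure $\frac\eta2(J'-J)$.

Let $M=2s+1$. Then $2^M\pi'_r(a,y)$ is an integer, and it lies in $[1,2^M]$ almost
surely under both laws. By \eqref{eq:gap},
\[
  (\E_\pi-\E_{\pi'})\log\pi'_r(a,y)
  =\tfrac\eta2\big[\E_J\log f+\log(1-\eta)-\E_{J'}\log(f+\eta)\big]\ge\eta^2/2.
\]
Take $K=18M^2s^4L$ independent triples $v=(r_k,a_k,y_k)_{k\le K}$ and put
\[
  D(v)=\prod\nolimits_k2^M\pi'_{r_k}(a_k,y_k).
\]
The two means of $\log D$ differ by at least $K\eta^2/2$. Choose an integer $U$ with
$U\log2$ in the middle third of the interval between them. Hoeffding's inequality
gives
\begin{equation}
  \pi^{\otimes K}(D\ge2^U)\ge1-e^{-L},\qquad
  \pi'^{\otimes K}(D<2^U)\ge1-e^{-L}. \label{eq:typical}
\end{equation}

\medskip\noindent\emph{Step 2: a common code.}
For each $r$, split $\{0,\dots,2^M-1\}$ into four consecutive intervals of lengths
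$2^M\pi'_r(a,y)$. Given $r_k$, an $M$-bit integer $z_k$ then specifies $(a_k,y_k)$
and an offset within an interval. Read the $K$ offsets as the mixed-radix digits of
an integer $u$. This is a bijection between all strings $(r_k,z_k)_{k\le K}$ and
the pairs $(v,u)$ with $0\le u<D(v)$. Both directions have circuits of size
$(sL)^{O(1)}$. A uniform string gives $v$ the law $\pi'^{\otimes K}$.

Let $\mathcal A=\{(v,u):u<\min(D(v),2^U)\}$, and let $\Phi$ send each element of
$\mathcal A$ to its string. Following Bennett \cite{bennett}, add $\Phi(v,u)$ into
a zero register, and then add $\Phi^{-1}$ of that register into the register holding
$(v,u)$, uncomputing the work bits each time. This reversible circuit maps
$((v,u),0,0)$ to $(0,\Phi(v,u),0)$ whenever $(v,u)\in\mathcal A$. Precede it by a
circuit that computes each $\xi_{a_k}(r_k)$ on work wires and then uncomputes it.
Call the result $\Gamma$. It has $(sL)^{O(1)}$ gates.

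The ports $x_k$ are wires carrying $\xi_{a_k}(r_k)$, and the ports $y_k$ are the
inputs of that name. All inputs other than $v$ and the $U$ bits of $u$ are zero
ports. So are all outputs outside the register for $\Phi$.

Under the forward law, $v$ has law $\pi^{\otimes K}$ and $u<2^U$. By
\eqref{eq:typical}, $(v,u)\in\mathcal A$ with probability at least $1-e^{-L}$. Under
the backward law, the uniform output string corresponds to a pair with $v$ of law
$\pi'^{\otimes K}$ and $u<D(v)$. By \eqref{eq:typical}, this pair lies in
$\mathcal A$ with probability at least $1-e^{-L}$, and the run is then the one that
starts from it.

On these events all zero ports are $0$. Hence the two laws of the port values, after
deletion at rate $\beta'$, are within
\begin{equation}
  K\TV(J^{\beta'},J'^{\beta'})+2e^{-L} \label{eq:ports}
\end{equation}
of each other. The event that the input has $D(v)\ge2^U$ shows that the two laws of
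the run are at distance at least $1-2e^{-L}$.

\medskip\noindent\emph{Step 3: concealing the computation.}
Let each gate independently \emph{leak} the values of all its wires with probability
$\gamma$, and each port independently leak its value with probability $1-\beta$. Let
$\Leak(\Gamma;\gamma,\beta)$ be the distance between the resulting views under the
forward and backward laws. Raising any leak probability cannot decrease it. We
construct $\Gamma'$, with the same ports and at most $81$ times as many gates, such
that for all $\gamma\le1/1056$ and all $\beta$,
\begin{equation}
  \Leak(\Gamma';\gamma,\beta)\le\Leak\big(\Gamma;528\gamma^2,\beta(1-8\gamma)\big).
  \label{eq:level}
\end{equation}

Represent a bit $a$ by a \emph{bundle} of three shares with
$a_1\oplus a_2\oplus a_3=a$. A \emph{refresh} takes two new inputs $\rho_2,\rho_3$
and adds $\rho_i$ to $a_1$ and to $a_i$, using four CNOT gates. The $\rho_i$ then
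become outputs. Exactly one choice of $(\rho_2,\rho_3)$ connects any two bundles
with the same sum.

Replace each gate by a gadget that refreshes its incoming bundles, applies a
\emph{core}, and refreshes the bundles again. The core of NOT flips $a_1$. The core
of CNOT adds $a_i$ to $c_i$ for each $i$. The core of a Toffoli gate adds $a_ib_j$
to $c_i$ for all $i,j$. A gadget has at most $33$ gates.

A wire that is not a port becomes a bundle. An internal port becomes a gadget that
refreshes its incoming bundle, adds $a_2$ and $a_3$ to $a_1$, presents this first
wire as the port, and adds $a_2$ and $a_3$ to it again. For an input port keep only
the last two gates, with $a_2,a_3$ as new inputs. For an output port keep only the
two gates just before the port, with $a_2,a_3$ as new outputs. A port gadget has at
most $8$ gates, and $\Gamma$ has at most six wires per gate, which gives the factor
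$81$. No path from a $y$-port to an $x$-port is created.

Each run of $\Gamma'$ projects to a run of $\Gamma$ with the same port values. Fix
the latter. The bundles at the boundaries of the gadgets may take any values with
the right sums. Given these, a port gadget has one completion. A gate gadget has one
completion for each choice of the bundles entering its core, or equivalently of
those leaving it. So all runs of $\Gamma$ have equally many preimages. Since
probabilities depend only on port values, each law on $\Gamma'$ is obtained by
drawing from the corresponding law on $\Gamma$ and choosing a uniform preimage. In
particular, given the run of $\Gamma$, the boundary bundles are independent and
uniform subject to their sums. Given these too, the completions are independent and
uniform.

Suppose exactly one gate of a gate gadget leaks, and condition on the boundary
bundles. If that gate is in the core, its inputs are uniform bits. For a Toffoli
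core this holds because $a_i$, $b_j$ and the initial $c_i$ are independent fair
bits, and $c_i$ is independent of the bundles $a$ and $b$. If that gate is in a
refresh, the $\rho$'s of the refresh are uniform, and the leaked values are
functions of them and of one share of the adjacent boundary bundle. In every case,
the leak can be sampled from at most one boundary share.

Call a gate of $\Gamma$ \emph{exposed} if at least two gates of its gadget leak. Call
a port exposed if it leaks or any gate of its gadget leaks. These events are
independent. A gate is exposed with probability at most
$\binom{33}2\gamma^2=528\gamma^2$, and a port is unexposed with probability at least
$\beta(1-8\gamma)$.

Given the values at the exposed gates and ports, we can sample the view of $\Gamma'$
by a rule that is the same for both laws. Sample in full every bundle adjacent to an
exposed gadget, since its sum is known. From any other bundle at most two shares are
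needed, one for each adjacent gadget, and these are independent fair bits. Then
sample the leaks inside the gadgets. This proves \eqref{eq:level}.

Iterate the construction $j$ times to get $\Gamma^{(j)}$. The successive gate
probabilities $\gamma_i$ satisfy $528\gamma_i=(528\gamma)^{2^i}\le2^{-2^i}$ and
$\sum_i\gamma_i\le2\gamma$. Hence
\[
  \Leak(\Gamma^{(j)};\gamma,\beta)\le\Leak(\Gamma;2^{-2^j},\beta').
\]
Choose the least $j$ with $|\Gamma|2^{-2^j}\le e^{-L}$, where $|\Gamma|$ is the
number of gates. The right side is then at most $e^{-L}$ plus \eqref{eq:ports}, and
$\Gamma^{(j)}$ has at most $81^j|\Gamma|=(sL)^{O(1)}$ gates.

\medskip\noindent\emph{Step 4: from circuits to networks.}
We encode runs of $\Gamma^{(j)}$ by nodes, with one node for each port. Let $P$ and
$Q$ be the encodings of the forward and backward laws. The nodes will determine the
run, which gives the bound on $\TV(P,Q)$. It remains to show that $P$ and $Q$ are
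BNs of the stated form, and that an incomplete record can be sampled from the leaks
with parameters $(\gamma,\beta)$.

For (a), encode each wire that is not a port by $t$ nodes, uniform subject to their
sum modulo $2$ being its value. A fair bit consists of $t$ fair nodes. A wire
computed by a gate consists of $t-1$ fair nodes and one function of at most $4t$
earlier nodes, and a computed port is one such function. This holds in both
directions because gates are bijections. In $P$, the node $y_k$ has parents $x_k$
and local distribution $f$, and the path condition ensures acyclicity. The observed
nodes of a wire are independent fair bits unless all $t$ are observed. Assign each
wire to one gate that it meets. A gate then needs to leak with probability at most
$6p^t\le\gamma$.

For (b), add to each gate the indicators of the at most eight patterns on its
incoming wires. These are also the indicators of the patterns on its outgoing wires.
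Call wires and indicators \emph{cells}. In either direction, an indicator is a
conjunction of at most three literals, and a computed wire is a sum of indicators.
So each computed cell equals $\one[\lambda\ge1]$, where $\lambda\in\{-2,-1,0,1\}$ is
an integer affine function of at most eight earlier cells.

Encode each cell $c$ that is not a port by $t$ fair nodes, with integer sum $R$,
and the nodes $A_i=\one[c+R\ge i]$ for $1\le i\le t+1$. Then $c=\sum_iA_i-R$ is
linear in the nodes. For a computed cell, $A_i$ is the threshold node of
$2\lambda+6(R-i+1)-1$. For a fair bit, it is the threshold node of $R-i+1$. A
computed port is the threshold node of $2\lambda-1$, and a port set to zero is that
of $-1$.

If $\nu$ of the $t$ fair nodes of a cell are missing, its observed nodes reveal no
more about $c$ than $c+\mathrm{Bin}(\nu,\frac12)$ does. Their laws for $c=0$ and
$c=1$ are therefore at distance
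\[
  \theta\le\E\Big[2^{-\nu}\tbinom\nu{\lfloor\nu/2\rfloor}\Big]
  \le\E(\nu+1)^{-1/2}\le(\beta t)^{-1/2}\le\gamma/14.
\]
Two laws at distance $\theta$ have a common component of mass $1-\theta$. So these
nodes can be sampled by looking at $c$ only with probability $\theta$, independently
across cells. At most $14$ cells are assigned to each gate, which again needs to leak
with probability at most $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Put $a=\lceil\log_2d\rceil$ and $r=\lfloor d/(2a)\rfloor$, and define
\[
  q(z)=\sum_{j\ge(1-\alpha)a}\tbinom ajz^j(1-z)^{a-j},\qquad
  H(\theta)=q\big(\sin^2\tfrac\theta2\big)^r=\sum_{|j|\le ar}h_je^{ij\theta}.
\]
Here $q$ is a maximally flat filter, as in \cite{daubechies}. The $h_j$ are real and
$H(\pi)=1$. At $0$, $H$ has a zero of order at least
$2r(1-\alpha)a\ge(1-2\alpha)d$. So $(h_j)$ is orthogonal to all polynomials in $j$
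of lower degree.

We first bound $H$ off the real axis. Choose $\kappa\in(0,1/2)$ with
$4(2\kappa)^\alpha\le1/2$, and choose $c_0$ so that $w\le\kappa/(2a)$. Let
$z=\sin^2((\theta\pm iw)/2)$ and $z_0=\sin^2(\theta/2)$, so that $|z-z_0|\le w$.
\begin{itemize}
\item If $z_0<\kappa$, then $|q(z)|\le4^a(2\kappa)^{(1-\alpha)a}\le2^{-a}$.
\item If $z_0>1-\kappa$, then $|1-q(z)|\le4^a(2\kappa)^{\alpha a}\le2^{-a}$, because
  $1-q$ is the sum of the remaining binomial terms.
\item Otherwise each of those terms is positive at $z_0$, and its relative change at
  $z$ is at most $(1+w/\kappa)^a-1\le1$. Hence $|q(z)-q(z_0)|\le1-q(z_0)$ and
  $|q(z)|\le1$.
\end{itemize}
Thus $|H(\theta\pm iw)|\le(1+2^{-a})^r\le e$. Taking Fourier coefficients,
\[
  A:=\sum\nolimits_j|h_j|e^{w|j|}\le e(d+1)\le e^{O(1/w)}.
\]

Let $F(b)=\sum_jh_j\log\sigma(b+wj)$. We have $|\log\sigma(t)|\le e^{-t}$ and
$\log\sigma(t)=t+\log\sigma(-t)$, and $(h_j)$ is orthogonal to affine functions.
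Hence $|F(b)|\le Ae^{-|b|}$. Also $(\log\sigma)''=-\sigma'$, and $\sigma'$ has Fourier
transform $\pi\omega/\sinh\pi\omega$. Integrating by parts twice,
\[
  \int F(b)e^{-i\omega b}\,db=\frac{\pi H(w\omega)}{\omega\sinh\pi\omega}.
\]
At $\omega=\pi/w$ this gives $\int|F|\ge we^{-\pi^2/w}$. Let
$M=\max_b|F(b)|e^{-|b|}$. Then $|F(b)|\le M^{1/4}A^{3/4}e^{-|b|/2}$, so
$\int|F|\le4M^{1/4}A^{3/4}$ and $M\ge e^{-O(1/w)}$. Fix a maximiser $b$. Since
$M\le Ae^{-2|b|}$, we have $|b|=O(1/w)$. Changing the sign of $(h_j)$ if necessary,
assume $F(b)>0$.

Define $f(1\mid x)=\sigma(b+w(|x|-ar))$ and $h(x)=h_{|x|-ar}/\binom d{|x|}$, where
$h_j=0$ for $j>ar$. Put
\[
  Z=\sum\nolimits_x|h(x)|/f(1\mid x)\le2Ae^{|b|},\qquad
  \mu(x)=\frac{|h(x)|}{Zf(1\mid x)}.
\]
Then $J(x,1)=|h(x)|/Z$. Set $J'(x,1)=(|h(x)|-h(x))/Z$ and $J'(x,0)=J(x,0)$. This is a
probability law with $J'\le2J$. Under the uniform law on $\{|x|=j\}$, the probability
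of a given pattern on $l$ coordinates is a polynomial in $j$ of degree at most $l$.
This gives (i). The difference in (ii) equals $F(b)/Z\ge M/(2A)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Choose constants $\alpha<1/4$ and $\gamma\le1/1056$ so small that, with
$p'=1-\beta(1-16\gamma)$ and $H_2$ the binary entropy,
\[
  \Pr\big(\mathrm{Bin}(d,p')\ge(1-2\alpha)d\big)
  \le2^{H_2(2\alpha)d}p'^{(1-2\alpha)d}\le p^{(1-\zeta)d}.
\]
For $w\le c_0/\log d$, take the pair of Lemma \ref{lem:pair}. By \eqref{eq:masks},
$\TV(J^{\beta'},J'^{\beta'})\le p^{(1-\zeta)d}$. Let $\Delta=e^{-O(1/w)}$, with
$\Delta\le e^{-1/w}$, be a lower bound for its gap. Put
$L=\lceil d^2/\Delta\rceil=e^{O(1/w)}$. Then $|\log f|\le L$.

Approximate $f$ with relative error $e^{-L}$, and $\mu$ and $J'$ within $e^{-L}$ in
total variation, by objects of size $L^{O(1)}$. This is possible because $f$ depends
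on $x$ only through $|x|$, and an exchangeable law is sampled by drawing $(|x|,y)$
from a table and then placing the ones sequentially. Let $s=L^{O(1)}$ be a power of
two exceeding these sizes and $L$. As $J'\le2J$,
\[
  \E_{J'}\log(f+1/s)\le\E_{J'}\log f+s^{-1}\E_{J'}[1/f]\le\E_{J'}\log f+4/s.
\]
The approximations change the two sides of \eqref{eq:gap} by $O(Le^{-L})$. Both this
and $7/s$ are $o(\Delta)$, so the approximate pair is deceptive.

Apply Proposition \ref{prop:embed}(b), in which $t$ is now a constant. We have
$t(sL)^{C_0}\le e^{C_1/w}$, where $C_1$ depends only on $\beta$ and $\zeta$. Take
$w=C_1/\log N$, which is allowed if $d\le N^{c_1}$ with $c_1=\min(c_0/C_1,1/4)$. Add
isolated fair bits to reach $N$ nodes.

Finally, restore the exact $f$, and replace each threshold node with affine function
$\lambda$ by the logistic node $\sigma(d^2\lambda)$. All parameters are at most $N$
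in absolute value, and each network changes by $O(Ne^{-d^2})$ in total variation.
Hence $\TV(P,Q)>1/2$ and $\TV(P^\beta,Q^\beta)\le Np^{(1-\zeta)d}+O(Ne^{-d^2})$.
\end{proof}

For the last two proofs, call a function $G$ of the complete record
\emph{$V$-estimable} if some function of the incomplete record, of modulus at most
$V$, has conditional mean $G$. In that case
\begin{equation}
  |\E_PG-\E_QG|\le2V\TV(P^\beta,Q^\beta). \label{eq:estimable}
\end{equation}
The bounds $V$ obey the triangle inequality under sums and integrals. We need two
further rules, in which $\tau=B/p$.
\begin{enumerate}
\item[(E1)] If $G$ is $V$-estimable for each fixed value of $j$ given variables, then
  it is $p^{-j}V$-estimable. Use the matching estimator, times $p^{-j}$, when these
  variables are observed, and $0$ otherwise.
\item[(E2)] If $\|w\|_2\le B$, then $e^{i\omega w\cdot x}$ is
  $e^{\tau^2\omega^2/2}$-estimable. As in \cite{gkk}, use the product of
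  $(e^{i\omega w_jx_j}-\beta)/p$ over the observed $j$. It is unbiased, and each
  factor has squared modulus
  $1+2\beta(1-\cos\omega w_jx_j)/p^2\le\exp(\omega^2w_j^2/p^2)$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:estimate}]
Let $h(t)=\log(\sigma(t)+\eta)$ and $a=\log(1+1/\eta)$. Then $|h|\le a$ and
\[
  h'(t)=\sigma(t+a)-\sigma(t)=\int\phi(\omega)e^{i\omega t}\,d\omega,\qquad
  |\phi(\omega)|\le\frac{a\,\omega}{2\sinh\pi\omega}\le ae^{-|\omega|}.
\]
Fix $y$ and the switching parents. Then $\log(f+\eta)=h(b+u)$, where $b$ is a constant
and $u=\pm w\cdot x$ has $|u|\le N$. Moreover,
\[
  h(b+u)=h(b)+\int\phi(\omega)e^{i\omega b}\,\frac{e^{i\omega u}-1}{i\omega}\,d\omega.
\]
Restrict the integral to $\omega_0\le|\omega|\le\Omega$, where $\omega_0=\eta/(4aN)$
and $\Omega=\log(8a/\eta)=O(\log N)$. The error is at most
$2\omega_0aN+4ae^{-\Omega}=\eta$. By (E1) and (E2), the resulting function is
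estimable from the family's columns with bound
\[
  p^{-k-1}\big(a+4a\omega_0^{-1}e^{\tau^2\Omega^2/2}\big)=\exp(O(B^2\log^2N)).
\]
Let $g_f$ be the real part of its estimator.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ordered}]
Put $\eta=N^{-4}$, $\Lambda=\log(2/\eta^2)$, and
\[
  K=\big\lceil\max\{\Lambda,(4\Lambda\tau^4)^{1/3}\}\big\rceil,\qquad
  D=\big\lceil\sqrt{2K\Lambda}\big\rceil.
\]
Then $D\ge\Lambda$, $K^2\ge D\tau^2$ and $D=O(\log N+(B\log N)^{2/3})$.

We build a cheaply estimable substitute for the interaction screening loss
$e^{-t/2}$, using the Chebyshev truncation in \cite{sachdeva}. Let $W$ be a sum of $K$
fair signs, and $\mathsf T_j$ the $j$th Chebyshev polynomial, so that
$v^K=\E\mathsf T_{|W|}(v)$. Define
\[
  v(t)=\exp\Big(\frac14-\frac{(t+K)^2}{4K^2}\Big),\qquad
  \psi(t)=\E\big[\mathsf T_{|W|}(v(t))\one[|W|\le D]\big].
\]
We have $\Pr(|W|>D)\le\eta^2$. Also $\E\mathsf T_{|W|}(v)^2$ is at most $1$ for
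$0\le v\le1$, and at most $(2v^2-1)^K\le v^{4K}$ for $v\ge1$. Since
$v(t)^K=e^{-t/2-t^2/(4K)}$, the Cauchy--Schwarz inequality gives
\[
  |\psi(t)-v(t)^K|\le\eta\max\{1,v(t)^{2K}\}\le\eta/\sigma(t).
\]
The function $\sigma(t)v(t)^K$ is even, so
\begin{equation}
  |\sigma(t)\psi(t)-\sigma(-t)\psi(-t)|\le2\eta. \label{eq:balance}
\end{equation}
On $[-2K,0]$ we have $v\ge1$ and thus $\psi\ge1-\eta^2$. Elsewhere $\psi\ge-\eta$.

Fix a node $y$ and put $S=2y-1$. Let $T$ and $T'$ be its linear predictors in $P$ and
$Q$, as functions of its predecessors. Both are at most $2N$ in absolute value. Put
$\Delta=\sigma(T')-\sigma(T)$, $\delta=\TV(P^\beta,Q^\beta)$ and
\[
  G=(T'-T)\,S\,\psi(ST).
\]
For $j\le D$ we have $v(t)^j=e^{j/4}\E e^{i\omega(t+K)}$, where $\omega$ is centred
normal with variance $j/(2K^2)\le1/(2\tau^2)$. By (E2), $v(ST)^j$ is
$\sqrt2e^{j/4}$-estimable once $y$ and both sets of switching parents are fixed. The
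absolute coefficients of $\mathsf T_j$ sum to at most $(1+\sqrt2)^j$. Expanding
$T'-T$, and fixing one more variable for each term, (E1) shows that $G$ is
$N^{O(1)}4^D$-estimable.

Condition on the predecessors and use \eqref{eq:balance}. This gives
$\E_PG=O(N\eta)$ and
\[
  \E_QG=\E_Q\big[(T'-T)\Delta\,(\psi(T)+\psi(-T))\big]+O(N\eta).
\]
Here $4\Delta^2\le(T'-T)\Delta\le4N$. The factor $\psi(T)+\psi(-T)$ is always at least
$-2\eta$, and is at least $1/2$ when $|T|\le2K$. So \eqref{eq:estimable} yields
\begin{equation}
  \E_Q\big[\Delta^2\one[|T|\le2K]\big]\le O(N\eta)+N^{O(1)}4^D\delta.
  \label{eq:near}
\end{equation}

For large $|T|$ we use a direct test. Condition on $y$ and its switching parents in
$P$ being observed. Let $\widehat T$ be the intercept of $T$ plus the sum of
$w_jx_j/p$ over the observed $j$. By Hoeffding's inequality, $|\widehat T-T|>K/2$ has
probability at most $2e^{-K^2/(2\tau^2)}\le2\eta$. Also
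$P(ST<-K/2)\le e^{-K/2}\le\eta$. Comparing the probabilities of $S\widehat T<-K$ under
the two networks gives $Q(ST<-2K)\le5\eta+p^{-k-1}\delta$. Therefore
\begin{equation}
  \E_Q\big[|\Delta|\one[|T|>2K]\big]\le Q(ST<-2K)+e^{-2K}=O(\eta+\delta).
  \label{eq:far}
\end{equation}

Take $\delta_0=N^{-C}4^{-D}$ with $C$ large. For $\delta\le\delta_0$, \eqref{eq:near}
and \eqref{eq:far} give $\E_Q|\Delta|=O(N^{-3/2})$ at every node. Coupling the networks
along their common ordering bounds $\TV(P,Q)$ by the sum of these $N$ terms.
\end{proof}

\end{document}
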